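# Trading Privacy for Computation: an Integral Test on the Cost of Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent with a private type and a linear utility on a box looks for the best policy whose posteriors never exceed $m$ times the prior. Can she do as well in polynomial time if she may leak any constant amount of information, measured by an $f$-divergence? We answer this question for every convex $f$. If an explicit integral of $f$ converges, as it does for the Kullback-Leibler divergence, she can secure any fraction $r<1$ of the optimum. If it diverges, as it does for every Rényi order above one, this is NP-hard whatever the budget. Given the Unique Games Theorem, the threshold is then exactly $1/\sqrt m$. For $f(t)\sim t^{1+(\log\log t)^{-\beta}}$, the transition occurs at $\beta=2$. Both directions come from the classical theory of quasi-analytic functions.

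## 1 Introduction

In the Privacy Regularized Policy problem of Boursier and Perchet (2020), an agent pays for the information that her action reveals. The payment is an $f$-divergence between the adversary's posterior and the prior. For a linear utility on a box, they reduce the problem to a difference of convex functions, for any $f$, and compute local optima. Global optimization is left open.

An agent who cannot find the optimal policy has a natural way out: she can leak more. Revealing everything makes the computation trivial, but its cost usually grows with the number of types. We ask whether a *constant* leakage, independent of the instance, lets an efficient agent match the best strongly private policy.

The answer depends on $f$, and only through the convergence of one integral. It separates the Kullback-Leibler cost from the Rényi costs of every order above one, although the former is a limit of the latter.

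**Complexity of Private Mechanisms.** The information bottleneck and the privacy funnel are NP-hard (Bruno and Vaccaro, 2026). Closest to our setting, Ravi (2026) relates optimal locally private channels to matrix norms. His total variation utility is linear on a box and leads to Grothendieck's problem (Alon and Naor, 2006; Raghavendra and Steurer, 2009). In these works, the algorithm and the optimum face the same privacy constraint.

**Simulation of Correlations.** Hilbert space factorizations are a standard source of communication protocols and private mechanisms (Linial and Shraibman, 2009; Edmonds et al., 2020). Following Krivine (1979), Regev and Toner (2009) reproduce inner products of unit vectors exactly with two bits. For quantum systems of a fixed dimension at least four, exact simulation is possible with a finite expected number of bits, but not with a finite expected alphabet size (de Gois et al., 2026; Castellano et al., 2026). That contrast resembles ours, but it is not computational and does not locate a boundary between costs.

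**Contributions and Organization of the paper.** Section 2 describes two applications. Section 3 states the main result, which covers every $f$-divergence with no regularity assumption. Section 4 rounds a semidefinite relaxation with arbitrarily small loss when the integral converges. Section 5 gives the matching hardness when it diverges. Section 6 treats the usual costs and the regularized objective. All proofs are in Appendix A.

## 2 Some Applications

### 2.1 Customer segmentation

A firm assigns one of $m$ products to each customer, a product being a list of binary features. This is hypercube segmentation (Kleinberg et al., 2004), which is NP-hard already for $m=2$ (Feige, 2014). Sampling solves it up to an additive error (Alon and Sudakov, 1999), but this error can exceed the whole gain from personalization. Our algorithm achieves a fraction $1-\varepsilon$ of the optimal gain over a random product. It may use more than $m$ products, and it reveals only $O(m/\varepsilon^2)$ nats about the customer.

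### 2.2 Choosing a privacy budget

A regulator who caps leakage must choose between mutual information, a Rényi divergence and local differential privacy. Our result distinguishes them operationally. A large enough mutual information cap lets an efficient agent nearly match every policy of a given privacy level. In the worst case, no finite cap of the other two kinds does.

## 3 Model

### 3.1 Toy Example

Fix $t>1$ and set $z=1/t$. Consider two random vectors of length $n$ with i.i.d. coordinates:
$$a_i\in\{0,t\},\quad \mathbb P(a_i=t)=t^{-2};\qquad b_i\in\{-1,1\},\quad \mathbb E\,b_i=z. \tag{1}$$
Both $a_i$ and $b_i$ have mean $z$ and second moment $1$.

Let the type be $a$, and let an action be a function $F:\{-1,1\}^n\to[-1,1]$, that is, a point of a box. Suppose the utility is the multilinear extension of $F$ evaluated at $a$. The agent can pick a random $i$ with $a_i=t$ and play $F(b)=b_i$. She earns $t$, and the posterior is about $m=t^2$ times the prior. A function that depends little on each coordinate should not distinguish $a$ from $b$, so it should earn at most $1$.

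This suggests a gap of $\sqrt m$. The argument is only heuristic, because $a$ lies outside the cube, where $F$ can be very large. Section 5 replaces $F(a)$ by an extrapolation from points inside the cube. Whether a suitable extrapolation exists depends on $f$.

### 3.2 General model

An instance consists of a rational prior $p_0=(p_1,\dots,p_K)$ with positive entries and vectors $y_1,\dots,y_K\in\mathbb Q^d$. Type $k$ earns $x^\top y_k$ from the action $x\in[-1,1]^d$. Any box reduces to this one when utility is measured relative to its center.

A policy is a family of action laws $P_k$. Let $\mu=\sum_kp_kP_k$, and let $h_k=\mathrm dP_k/\mathrm d\mu$ be the ratio of posterior to prior. The utility and the leakage are
$$U=\sum_kp_k\int x^\top y_k\,\mathrm dP_k,\qquad I_f=\sum_kp_k\int f(h_k)\,\mathrm d\mu .$$
Here $f$ is convex on $(0,\infty)$, $f(1)=0$, and $f(0)$ is defined as a limit, possibly infinite. Subtracting a tangent at $1$ does not change $I_f$, so we assume $f\ge0$. We compare
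$$U_\infty(m)=\sup\{U:\ h_k\le m\text{ for all }k\}\qquad\text{and}\qquad U_f(B)=\sup\{U:\ I_f\le B\}.$$
The first constraint says that the min-entropy cost of every action is at most $\log m$.

**Definition 1.** In the problem $\mathrm{Gap}(f,m,B,r)$, one is given an instance and a rational $A>0$. One must accept if $U_\infty(m)\ge A$ and reject if $U_f(B)<rA$.

This is the decision form of earning $r\,U_\infty(m)$ within the budget $B$. The parameters $f,m,B,r$ are fixed, while $K$ and $d$ are part of the input. Set
$$\varphi(L)=\log\big(e+e^{-L}f(e^L)\big),\qquad J(f)=\int_1^\infty\sqrt{\frac{\varphi(L)}{L^3}}\;\mathrm dL .$$
The function $\varphi$ is continuous, nondecreasing and at least $1$ on $[0,\infty)$. Integrals of this shape are familiar in complex analysis (Hayman and Korenblum, 1976).

Write $\mathrm{UG}(c)$ for the following statement: for every $\delta>0$, there is an alphabet on which it is NP-hard to distinguish bipartite unique games of value at least $c-\delta$ from those of value at most $\delta$. Khot et al. (2023) completed the proof of $\mathrm{UG}(1/2)$. The statement $\mathrm{UG}(1)$ is the conjecture of Khot (2002), proved in a recent preprint (OpenAI, 2026).

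**Theorem 1.** *Let $m>1$.*

1. *If $J(f)<\infty$, then for every $r<1$ there is $B<\infty$ such that $\mathrm{Gap}(f,m,B,r)$ is in P.*
2. *For any $f$, the same conclusion holds for every $r<1/\sqrt m$.*
3. *If $J(f)=\infty$, then $\mathrm{Gap}(f,m,B,r)$ is NP-hard for every $B<\infty$ and every $r>2\sqrt m/(m+1)$. Given $\mathrm{UG}(1)$, it is NP-hard for every $B<\infty$ and every $r>1/\sqrt m$.*

Since $2\sqrt m/(m+1)<1$, the dichotomy rests on published results alone. The statement $\mathrm{UG}(1)$ is used only for the exact constant.

## 4 A semidefinite relaxation

Let $\mathrm{SDP}(m)$ be the maximum of $\sum_{k,l}p_ky_k^l\langle u_k,v_l\rangle$ over vectors such that
$$\|u_k\|^2\le m,\qquad \|v_l\|\le1,\qquad |\langle u_k,v_l\rangle|\le1 .$$

**Theorem 2.** *Every instance satisfies $U_\infty(m)\le\mathrm{SDP}(m)$. Suppose that $r<1/\sqrt m$, or that $r<1$ and $J(f)<\infty$. Then there is $B=B(f,m,r)<\infty$ such that every instance satisfies $U_f(B)\ge r\,\mathrm{SDP}(m)$.*

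When $J(f)<\infty$, the policy is as follows. The agent draws a frequency $\omega$ and a noise level $\sigma$ from a law that does not depend on the instance. She then draws a standard Gaussian vector $g$ and plays
$$x^l=\pm\sin\langle\omega u_k+\sigma g,\ v_l\rangle .$$
The law is chosen so that $\mathbb E\,x^l$ is *exactly* proportional to $\langle u_k,v_l\rangle$. Exactness matters because the $y_k^l$ have both signs, so a small entrywise error could cancel the whole utility.

An exact formula needs arbitrarily high frequencies. Allowing posterior ratios up to $e^L$ costs about $e^{\varphi(L)}$, and the corresponding noise damps the frequency $\omega$ by $e^{-\Theta(\omega^2/L)}$. We balance these two effects. For $\omega\ge1$, define $L(\omega)\ge 1$ and $W(\omega)$ by
$$W(\omega)=\frac{\omega^2}{L(\omega)}=\min\{\varphi(L(\omega)),\,L(\omega)\}.$$

**Lemma 1.** *These functions are well defined, $L(\omega)\ge\omega$, and $W$ is nondecreasing. Moreover, $J(f)<\infty$ if and only if $\int_1^\infty W(\omega)\omega^{-2}\,\mathrm d\omega<\infty$. In that case $\varphi(L)=o(L)$.*

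The integral in Lemma 1 converges exactly when a nonzero function with Fourier decay $e^{-W}$ can vanish on an interval. The algorithm uses such a function, and the hardness proof uses its absence.

## 5 Hardness by extrapolation

**Theorem 3.** *Assume $\mathrm{UG}(c)$ and $J(f)=\infty$. For all $m>1$, $B<\infty$ and $\eta>0$, it is NP-hard to distinguish*
$$U_\infty(m)\ge c\sqrt m+\frac{1-c}{\sqrt m}-\eta\qquad\text{from}\qquad U_f(B)\le1+\eta .$$

We return to the laws (1). Let $p_*$ be the smallest of their four atoms, and set $\rho_*=\sqrt{p_*}/4$. We identify $F:\{-1,1\}^n\to[-1,1]$ with its multilinear extension and write
$$T_\rho F(\xi)=F\big(z\mathbf 1+\rho(\xi-z\mathbf 1)\big).$$
For $\rho\in[0,1]$ we have $|T_\rho F(b)|\le1$. For $\rho\in[0,\rho_*]$ we also have $|T_\rho F(a)|\le1$, because $\rho_*\le1/(4t)\le1/(1+t)$ keeps the argument inside the cube.

Call a random variable $h$ *admissible* if $h\ge0$, $\mathbb Eh=1$ and $\mathbb Ef(h)\le B$. The key step is the following lemma.

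**Lemma 2.** *Let $J(f)=\infty$, $t>1$, $B<\infty$ and $\varepsilon\in(0,1/2)$. There are finitely many rationals $w_s$ and $\rho_s\in[0,\rho_*]$ with*
$$\Big|\sum_sw_s-1\Big|\le\varepsilon,\qquad\Big|\sum_sw_s\rho_s-1\Big|\le2\varepsilon,$$
*such that $M=\sum_sw_sT_{\rho_s}$ has the following property. For every $n$, every random $F:\{-1,1\}^n\to[-1,1]$ independent of $b$, and every admissible $h$ on the same probability space,*
$$\mathbb E[h\,MF(b)]\le1+\varepsilon .$$

Thus $M$ nearly preserves coordinate functions, and $MF(a)$ is bounded independently of $n$. Yet no admissible change of measure pushes the mean of $MF(b)$ much above $1$. The rest of the reduction follows Khot et al. (2007), with a signed operator as in Raghavendra and Steurer (2009).

## 6 Particular cases

The table gives the threshold ratio of Theorem 1, assuming $\mathrm{UG}(1)$ and $\mathrm P\ne\mathrm{NP}$.

| Cost | Order of $\varphi(L)$ | Threshold |
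|---|---|---|
| Total variation, reverse KL | $1$ | $1$ |
| Kullback-Leibler | $\log L$ | $1$ |
| $f(t)\sim t^{1+(\log\log t)^{-\beta}}$, $\beta>2$ | $L/\log^\beta L$ | $1$ |
| $f(t)\sim t^{1+(\log\log t)^{-\beta}}$, $0<\beta\le2$ | $L/\log^\beta L$ | $1/\sqrt m$ |
| $(t^\alpha-1)/(\alpha-1)$, $\alpha>1$ | $L$ | $1/\sqrt m$ |

For the Kullback-Leibler cost, the budget $B=O(m/\varepsilon^2)$ suffices for $r=1-\varepsilon$, as shown after the proof of Theorem 2.

The relaxation also bounds every policy with $P_k\le mQ$ for some probability measure $Q$. This includes all policies with $m$ actions, which gives the claim of Section 2.1. In the other direction, a bounded number of actions or a finite level of local differential privacy implies a bounded $\chi^2$ leakage. Theorem 3 therefore applies to these budgets too.

Finally, let $V_f(\lambda)=\sup(U-\lambda I_f)$ be the regularized value at the price $\lambda$. In the divergent case, no constant discount on this price makes it approximable.

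**Corollary 1.** *If $J(f)=\infty$, then for every $C\ge1$ there is $\lambda>0$ such that it is NP-hard to distinguish $V_f(\lambda)\ge2C$ from $V_f(\lambda/C)\le2$.*

## 7 Conclusion

For linear utilities on a box, a constant leakage budget either recovers the whole optimum or is limited to the fraction $1/\sqrt m$ that a three-bit signal already achieves. No $f$-divergence has an intermediate threshold. We have not determined the smallest budget in the convergent case, nor the thresholds for other convex action sets.

## A Proofs

We often generate the action from a signal, for which $h_k$ and $I_f$ are defined in the same way. The ratios $h_k$ of the action are conditional averages of those of the signal. Hence the action inherits any upper bound on $h_k$ and, by Jensen's inequality, any upper bound on $I_f$. If the signal includes a coin independent of the type, its leakage is the average of the leakages given the coin.

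### Proof of Lemma 1

Let $\tilde\varphi(L)=\min\{\varphi(L),L\}$. The map $L\mapsto\sqrt{L\tilde\varphi(L)}$ is an increasing bijection of $[1,\infty)$, and it is at most $L$. Its inverse is $L(\omega)$, which gives the first claims. By Fubini's theorem,
$$\int_1^\infty\frac{W(\omega)}{\omega^2}\,\mathrm d\omega=\int_1^\infty\!\!\int_{L(\omega)}^\infty\frac{\mathrm dL}{L^2}\,\mathrm d\omega=\int_1^\infty\frac{\sqrt{L\tilde\varphi(L)}-1}{L^2}\,\mathrm dL .$$
This is finite if $J(f)<\infty$. Conversely, if it is finite, then
$$2\sqrt{\tilde\varphi(L)/L}\le\int_L^\infty\sqrt{\tilde\varphi(s)}\,s^{-3/2}\,\mathrm ds\longrightarrow0 .$$
So $\varphi(L)=\tilde\varphi(L)=o(L)$ for large $L$, and $J(f)<\infty$. ∎

### Proof of Theorem 2

**Relaxation.** Suppose $P_k\le mQ$ for a probability measure $Q$. For $U_\infty(m)$, take $Q=\mu$. In $L^2(Q)$, let $u_k=\mathrm dP_k/\mathrm dQ$ and let $v_l$ be the function $x\mapsto x^l$. Then $\|u_k\|^2\le m$, $\|v_l\|\le1$ and $\langle u_k,v_l\rangle=\int x^l\,\mathrm dP_k\in[-1,1]$. The objective equals $U$.

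Now fix an optimal solution. By adding mutually orthogonal components, assume $\|u_k\|^2=m$ and $\|v_l\|=1$. Let $\varepsilon\in(0,1/2)$.

**The ratio $1/\sqrt m$.** Regev and Toner (2009, Theorem 1.1) give a public-coin protocol in which Alice and Bob hold unit vectors and Alice sends two bits. They output signs $s_A,s_B$ such that $\mathbb E\,s_As_B$ is the inner product of their vectors.

The agent runs Alice on $u_k/\sqrt m$. Her signal consists of the coins, the two bits and $s_A$. With probability $\varepsilon$, she replaces these three bits by uniform ones. From the signal she computes $x^l=s_As_B$, running Bob on $v_l$. Then $\mathbb E\,x^l=(1-\varepsilon)\langle u_k,v_l\rangle/\sqrt m$. Also $\varepsilon/8\le h_k\le8/\varepsilon$, so $I_f\le f(\varepsilon/8)+f(8/\varepsilon)$.

**A sine expansion.** Assume now $J(f)<\infty$. We use a classical infinite convolution (Ingham, 1934). Let $N_j=\lceil(4m+1)W(2^{j+1})\rceil$. By Lemma 1, there is $j_0$ with $\sum_{j\ge j_0}eN_j2^{-j}\le\varepsilon$.

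Let $\nu$ be the convolution, over all $j\ge j_0$, of $N_j$ uniform laws on $[-e2^{-j},e2^{-j}]$. It is symmetric and supported in $[-\varepsilon,\varepsilon]$. For $2^j\le\omega\le2^{j+1}$ with $j\ge j_0$,
$$|\hat\nu(\omega)|\le(e2^{-j}\omega)^{-N_j}\le e^{-(4m+1)W(\omega)} .$$

Consider the triangle wave of period $4(1+\varepsilon)$ that equals $s/(1+\varepsilon)$ for $|s|\le1+\varepsilon$. Its sine coefficients are $\pm8/(\pi n)^2$, at the frequencies $\omega_n=\pi n/(2+2\varepsilon)$ for odd $n\ge1$. Convolution with $\nu$ does not change it on $[-1,1]$. Hence
$$\frac s{1+\varepsilon}=\sum_n\gamma_n\sin(\omega_ns)\quad\text{for }|s|\le1,\qquad\sum_n|\gamma_n|\le1 . \tag{2}$$
Choose $n_0$ so that $\sum_{n\ge n_0}n^{-2}\le\varepsilon$ and so that, for $n\ge n_0$,
$$|\gamma_n|\le n^{-2}e^{-(4m+1)W(\omega_n)},\qquad W(\omega_n)=\varphi(L(\omega_n)).$$

**The policy.** Set $\sigma_n^2=\varepsilon$ for $n<n_0$ and $\sigma_n^2=8mW(\omega_n)$ for $n\ge n_0$. Let
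$$q_n=\frac{|\gamma_n|e^{\sigma_n^2/2}}{e^{\varepsilon/2}+\varepsilon}.$$
Then $q_n\le n^{-2}e^{-W(\omega_n)}$ for $n\ge n_0$, and $\sum_nq_n\le1$.

With probability $q_n$, the agent forms $\zeta=\omega_nu_k+\sigma_ng$ and plays $x^l=\operatorname{sign}(\gamma_n)\sin\langle\zeta,v_l\rangle$. With the remaining probability she plays $0$. Given $n$,
$$\mathbb E\sin\langle\zeta,v_l\rangle=e^{-\sigma_n^2/2}\sin(\omega_n\langle u_k,v_l\rangle).$$
By (2), her utility is therefore
$$\frac{\mathrm{SDP}(m)}{(1+\varepsilon)(e^{\varepsilon/2}+\varepsilon)} .$$

**The leakage.** Let $I_f^+$ be the part of $I_f$ that comes from $\{h_k>1\}$. Fix $n$, let $P_k$ now denote the law of $\zeta$, and put $D_n=8m\omega_n^2/\sigma_n^2$. By convexity of $s\mapsto1/s$,
$$\mathbb E_{P_k}h_k\le\sum_jp_j\int\frac{(\mathrm dP_k)^2}{\mathrm dP_j}=\sum_jp_j\,e^{\omega_n^2\|u_k-u_j\|^2/\sigma_n^2}\le e^{D_n/2}.$$
As $\varphi(L)=o(L)$, there is a constant $C_f$ with $f(s)/s\le e^{\varphi(\log s)}\le C_f\sqrt s$ for $s\ge1$. Splitting at $h_k=e^{D_n}$ gives
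$$\mathbb E_{P_k}\Big[\frac{f(h_k)}{h_k};\,h_k>1\Big]\le e^{\varphi(D_n)}+C_fe^{-D_n/2}\,\mathbb E_{P_k}h_k\le e^{\varphi(D_n)}+C_f .$$
For $n\ge n_0$ we have $D_n=L(\omega_n)$, so $\varphi(D_n)=W(\omega_n)$. The signal $(n,\zeta)$ thus satisfies
$$I_f^+\le\sum_nq_n\big(e^{\varphi(D_n)}+C_f\big)<\infty,$$
and this bound does not depend on the instance. Applying the next lemma and taking $\varepsilon$ small proves the theorem. ∎

**Lemma 3.** *Suppose a policy of utility $U$ is generated from a signal with $I_f^+\le B'$. For every $\varepsilon\in(0,1)$, some policy has utility $(1-\varepsilon)U$ and $I_f\le B'+f(\varepsilon/2)$.*

*Proof.* With probability $1-\varepsilon$, draw the signal from $P_k$ and attach the sign $+$. Otherwise draw it from $\mu$ and attach a uniform sign. Multiply the action by the sign. The second branch has mean action zero.

The new ratio is $1$ when the sign is $-$. When the sign is $+$, it is
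$$\frac{(1-\varepsilon)h_k+\varepsilon/2}{1-\varepsilon/2},$$
which lies between $1$ and $h_k$ and is at least $\varepsilon/2$. The bound follows because $f$ is nonincreasing on $(0,1]$ and nondecreasing on $[1,\infty)$. ∎

**The Kullback-Leibler budget.** Take instead for $\nu$ the convolution of two uniform laws on $[-\varepsilon/2,\varepsilon/2]$. Take $\sigma_n^2=\varepsilon$ and $q_n=|\gamma_n|$ for all $n$. The utility is $e^{-\varepsilon/2}\,\mathrm{SDP}(m)/(1+\varepsilon)$. Comparing each $P_k$ with the centered Gaussian law bounds the mutual information by
$$\sum_n|\gamma_n|\frac{m\omega_n^2}{2\varepsilon}\le\frac m\varepsilon\sum_n\min\Big\{1,\frac4{\varepsilon^2\omega_n^2}\Big\}=O(m/\varepsilon^2).$$

### Proof of Lemma 2

We use two known results.

*Levinson's theorem* (Koosis, 1988, §VII.A). Let $\sigma$ be a finite complex measure on $\mathbb R$ with $\int_1^\infty x^{-2}\log|\sigma|([x,\infty))\,\mathrm dx=-\infty$. If its Fourier transform vanishes on an interval, then $\sigma=0$.

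*Hypercontractivity* (O'Donnell, 2014, Chapter 10). Let $\xi$ have independent coordinates, each distributed as $a_1$ or as $b_1$. For every multilinear $G$ and every $q>2$,
$$\|T_\rho G(\xi)\|_q\le\|G(\xi)\|_2\qquad\text{if }|\rho|\le\sqrt{p_*/q}. \tag{3}$$
The usual statement has real $G$ and $\rho\ge0$. It extends to complex $G$ because $T_\rho$ is then a positive operator. For complex $\rho$, note that the products $\prod_{i\in S}\big((\xi_i-z)/\sqrt{1-z^2}\big)$ are orthonormal, and that $T_\rho$ multiplies the corresponding coefficient $\hat G(S)$ by $\rho^{|S|}$. The phase of $\rho$ therefore acts as an isometry of $L^2$.

Since $f(h)+eh\ge he^{\varphi(L)}$ on $\{h>e^L\}$, every admissible $h$ satisfies
$$\mathbb E[h;\,h>e^L]\le(B+e)e^{-\varphi(L)} . \tag{4}$$
The right side tends to $0$, because $J(f)=\infty$ forces $\varphi$ to be unbounded.

**Step 1: a compact class.** Call *profile* any function $H(\rho)=\mathbb E[h\,T_\rho F(b)]$ on $[0,1-\varepsilon]$, with $n,F,h$ as in the lemma. Profiles are bounded by $1$. On this interval $|\rho^j-\rho'^j|\le|\rho-\rho'|/\varepsilon$ for all $j$. Parseval's identity and (4) then give, for every $L\ge0$,
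$$|H(\rho)-H(\rho')|\le e^L|\rho-\rho'|/\varepsilon+2(B+e)e^{-\varphi(L)} .$$
So the profiles are equicontinuous.

Let $\mathcal C$ be the closed convex hull, in the uniform norm, of the profiles and of the functions $\pm1$ and $\pm\rho$. It is compact and symmetric, and its elements are bounded by $1$.

**Step 2: complex noise.** Put $\rho(\theta)=(1-\varepsilon)(1+\cos\theta)/2$ and $\kappa=\varepsilon\sqrt{p_*}$. We claim that, for $q>2$,
$$\|T_{\rho(\theta)}F(b)\|_q\le1\qquad\text{if }|\operatorname{Im}\theta|\le\kappa/\sqrt q . \tag{5}$$
This is an elementary form of complex hypercontractivity (compare Weissler, 1979).

In one variable, $T_\rho$ is affine in $\rho$. So the set of $\rho\in\mathbb C$ for which it contracts $L^q$ is convex. This set contains $1$ and, by (3), the disc of radius $\sqrt{p_*/q}$ around $0$. It therefore contains the disc of radius $\kappa/\sqrt q$ around each point of $[0,1-\varepsilon]$.

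Contractivity passes to $n$ variables by applying it one variable at a time. Finally, $|\rho(\theta)-\rho(\operatorname{Re}\theta)|\le|\operatorname{Im}\theta|$ when $|\operatorname{Im}\theta|\le1$. This proves (5) for fixed $F$, and hence for random $F$ independent of $b$.

**Step 3: Fourier decay.** For an integer $\omega\ge1$, let
$$Z_\omega=\frac1{2\pi}\int_0^{2\pi}T_{\rho(\theta)}F(b)\,e^{-i\omega\theta}\,\mathrm d\theta .$$
Then $|Z_\omega|\le1$. Shifting the contour and using (5) gives $\|Z_\omega\|_q\le e^{-\kappa\omega/\sqrt q}$. Jensen's inequality for the density $h$ gives
$$\mathbb E\big[h|Z_\omega|;\,h\le e^L\big]\le\mathbb E\big[h|Z_\omega|^q;\,h\le e^L\big]^{1/q}\le e^{L/q-\kappa\omega/\sqrt q}.$$
Take $L=L(\omega)$ and $\sqrt q=2L/(\kappa\omega)$, which is at least $2$. The exponent becomes $-\kappa^2W(\omega)/4$. By (4), the event $\{h>e^L\}$ contributes at most $(B+e)e^{-W(\omega)}$.

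So there is a constant $C$ such that, for every $H\in\mathcal C$, the periodic function $G(\theta)=H(\rho(\theta))$ satisfies
$$|\hat G(\omega)|\le Ce^{-\kappa^2W(\omega)/4}\qquad(\omega\ge1). \tag{6}$$

**Step 4: uniqueness.** Suppose $H\in\mathcal C$ vanishes on $[0,\rho_*]$. Then $G$ vanishes near $\pi$. So does $G*\chi$, for any smooth probability density $\chi$ supported close enough to $0$.

The function $G*\chi$ is the Fourier transform of the finite measure $\sigma=\sum_{\omega\in\mathbb Z}\hat G(\omega)\hat\chi(\omega)\delta_\omega$. By (6) and the monotonicity of $W$,
$$|\sigma|([x,\infty))=O\big(e^{-\kappa^2W(x)/4}\big).$$
Lemma 1 and Levinson's theorem give $G*\chi=0$. Shrinking the support of $\chi$ gives $G=0$, so $H=0$.

**Step 5: duality.** Let $w$ range over the finitely supported real measures on $[0,\rho_*]\cap\mathbb Q$. The expression below is continuous and affine in each of $w$ and $H$, and $\mathcal C$ is compact and convex. By the minimax theorem (Sion, 1958),
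$$\inf_w\max_{H\in\mathcal C}\Big(H(1-\varepsilon)-\int H\,\mathrm dw\Big)=\max_{H\in\mathcal C}\inf_w\Big(H(1-\varepsilon)-\int H\,\mathrm dw\Big).$$
The infimum on the right is $-\infty$ unless $H$ vanishes on $[0,\rho_*]$, in which case $H=0$ by Step 4. Both sides are therefore $0$.

By symmetry of $\mathcal C$, some $w=\sum_sw_s\delta_{\rho_s}$ satisfies
$$\Big|H(1-\varepsilon)-\sum_sw_sH(\rho_s)\Big|\le\varepsilon/2\qquad\text{for all }H\in\mathcal C.$$
After a small perturbation, the weights are rational and the bound is $\varepsilon$. Applying it to $H=1$, to $H=\rho$ and to the profiles gives the three claims. ∎

### Proof of Theorem 3

Fix a rational $t\in(1,\sqrt m)$ close to $\sqrt m$, and then a small $\varepsilon$. Take $M$ from Lemma 2 and let $\|w\|=\sum_s|w_s|$. Both $|MF(a)|$ and $|MF(b)|$ are at most $\|w\|$. Define the influences
$$\mathrm{Inf}_i(F)=\sum_{S\ni i}4^{-|S|}\hat F(S)^2 .$$
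They are convex in $F$, and their sum is at most $1$ when $|F|\le1$ on the cube. We need the following case of the invariance principle of Mossel et al. (2010). Its short proof is given afterwards.

**Lemma 4.** *If $F:\{-1,1\}^n\to[-1,1]$ has all influences at most $\tau$, then some coupling of $a$ and $b$ satisfies $\mathbb E|MF(a)-MF(b)|\le3\|w\|\tau^{1/6}$.*

**The instance.** Since $t^{-2}>1/m$, we can choose $N$ so that a binomial variable with parameters $(N,t^{-2})$ is at least $N/m$ with probability at least $1-\varepsilon$.

Take a bipartite unique game with labels $[R]$, for a parameter $\delta$ fixed below. A labeling $\ell$ satisfies the edge $e=(u,v)$ if $\pi_e(\ell(v))=\ell(u)$. The coordinates of $a$ and $b$ are now indexed by $[R]\times[N]$.

- An action is a family of functions $x_v:\{-1,1\}^{[R]\times[N]}\to[-1,1]$, one for each right vertex $v$.
- A type is a pair $(u,a)$, where $u$ is the left end of a uniform edge and $a$ is independent of $u$ with the law (1).
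- The utility is $MF_u(a)$, where $F_u(b)$ is the average of $x_v(b\circ\pi_e)$ over the edges $e=(u,v)$ at $u$, and $(b\circ\pi_e)_{j,i}=b_{\pi_e(j),i}$.

The utility is linear in $x$ with rational coefficients. Since $R$, $N$ and $M$ are constants, the instance is built in polynomial time.

**Completeness.** Let $\ell$ satisfy a fraction $c'\ge c-\delta$ of the edges. For $i\in[N]$, let $x^{(i)}$ be the action given by $x^{(i)}_v(b)=b_{\ell(v),i}$.

Type $(u,a)$ considers the set $S=\{i:a_{\ell(u),i}=t\}$. She draws $i^*$ uniformly from $S$ if $|S|\ge N/m$, and uniformly from $[N]$ otherwise. She then plays $x^{(i^*)}$. Each index has conditional probability at most $m/N$ and, by symmetry, marginal probability $1/N$. So all posterior ratios are at most $m$.

The index $i^*$ depends on $a$ only through the row $\ell(u)$. Given $u$, the entry $a_{j,i^*}$ therefore has mean $z$ for $j\ne\ell(u)$. For $j=\ell(u)$, it has a mean $t'\in[(1-\varepsilon)t,t]$ that does not depend on $u$. The utility is thus
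$$z\sum_sw_s+c'(t'-z)\sum_sw_s\rho_s .$$
By Lemma 2, this exceeds $c\sqrt m+(1-c)/\sqrt m-\eta$ when $t$ is close enough to $\sqrt m$ and $\varepsilon,\delta$ are small enough.

**Soundness.** Suppose the game has value at most $\delta$. Fix an action $x$, and call $u$ *bad* if some coordinate $(j,i)$ has influence above $\tau$ on $F_u$. We first show that
$$\mathbb P(u\text{ is bad})\le4\delta/\tau^2 . \tag{7}$$

Label each bad $u$ by such a $j$. By convexity, at least a fraction $\tau/2$ of the edges at $u$ satisfy $\mathrm{Inf}_{(\pi_e^{-1}(j),i)}(x_v)\ge\tau/2$. Each $x_v$ has at most $2/\tau$ coordinates of influence at least $\tau/2$. Label $v$ by the row of a uniformly chosen one, if there is any. This labeling satisfies an expected fraction at least $\mathbb P(u\text{ is bad})\,\tau^2/4$ of the edges, which proves (7).

Now take a policy with $I_f\le B$. Unbiased random rounding of the action to a vertex of the box keeps the utility and does not increase the leakage. We may thus assume that there are finitely many actions.

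Draw $x\sim\mu$ and $(u,a)\sim p_0$ *independently*, and put $h=h_{(u,a)}(x)$. Then $h$ is admissible and $U=\mathbb E[h\,MF_u(a)]$.

Given $(x,u)$, couple $b$ with $a$ as in Lemma 4 if $u$ is not bad for $x$, and independently otherwise. The conditional law of $b$ given $(x,u)$ is always (1), so $b$ is independent of $F_u$. Lemma 2 gives
$$\mathbb E[h\,MF_u(b)]\le1+\varepsilon.$$
The difference $\Delta=|MF_u(a)-MF_u(b)|$ is at most $2\|w\|$. By Lemma 4 and (7), its mean is at most $\|w\|(3\tau^{1/6}+8\delta/\tau^2)$. Splitting $\mathbb E[h\Delta]$ at $h=e^L$ and using (4), we get
$$U\le1+\varepsilon+e^L\|w\|\big(3\tau^{1/6}+8\delta/\tau^2\big)+2\|w\|(B+e)e^{-\varphi(L)} .$$
Choose $L$ large, then $\tau$ small, then $\delta$ small. None of these choices depends on $R$. We obtain $U\le1+2\varepsilon\le1+\eta$. ∎

### Proof of Lemma 4

Replace the coordinates of $a$ by independent coordinates of $b$, one at a time. At step $i$, write $MF(\xi)=Q_0+(\xi_i-z)Q_1$, where $Q_0$ and $Q_1$ do not involve $\xi_i$.

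The second term equals $\sum_sw_sT_{2\rho_s}G_i$, where $G_i$ collects the terms with $S\ni i$ in the expansion of $T_{1/2}F$. Since $2\rho_s\le\sqrt{p_*/3}$, inequality (3) bounds its $L^3$ norm by $\|w\|\,\mathrm{Inf}_i(F)^{1/2}$, both before and after the replacement.

Expand a smooth function $\Psi$ to second order around $Q_0$. The terms of order at most two have the same mean before and after, because $a_i$ and $b_i$ share their first two moments. Summing the remainders gives
$$|\mathbb E\Psi(MF(a))-\mathbb E\Psi(MF(b))|\le\tfrac13\|\Psi'''\|_\infty\|w\|^3\sum_i\mathrm{Inf}_i(F)^{3/2}\le\tfrac13\|\Psi'''\|_\infty\|w\|^3\sqrt\tau .$$

Gaussian smoothing at scale $\varsigma$ moves a $1$-Lipschitz function by at most $\varsigma$ and makes its third derivative at most $2/\varsigma^2$. By Kantorovich duality, the Wasserstein distance between the laws of $MF(a)$ and $MF(b)$ is at most $2\varsigma+\|w\|^3\sqrt\tau/\varsigma^2$. Take $\varsigma=\|w\|\tau^{1/6}$ and lift an optimal coupling to $(a,b)$. ∎

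### Proof of Theorem 1

For parts 1 and 2, we may increase $m$ slightly to make it rational. Choose $r'>r$ in the range of Theorem 2, and take the corresponding $B$. Instances to be accepted have $\mathrm{SDP}(m)\ge A$. Instances to be rejected have $\mathrm{SDP}(m)<(r/r')A$.

The feasible Gram matrices form a bounded convex set that contains a ball of constant radius around half the identity matrix. The ellipsoid method therefore separates the two cases in polynomial time.

Part 3 is Theorem 3 with $c=1/2$ or $c=1$, and with $\eta$ small. ∎

### Proof of Corollary 1

Apply Theorem 3 with $c=1/2$, $\eta=1$, and $m$ so large that its first case gives $U_\infty(m)>8C$. Put
$$B_0=1+f(1/4)+f(m),\qquad\lambda=2C/B_0,\qquad B=2C/\lambda.$$

In the first case, Lemma 3 with $\varepsilon=1/2$ gives a policy with $U\ge4C$ and $I_f\le B_0$. Hence $V_f(\lambda)\ge2C$.

In the second case, every policy with $I_f\le B$ has $U\le2$. Consider a policy with finite leakage $B'>B$. Using it with probability $B/B'$ and playing $0$ otherwise leaks at most $B$. So its utility is at most $2B'/B=(\lambda/C)B'$. Hence $V_f(\lambda/C)\le2$. ∎
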